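\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\floatstyle{ruled}
\newfloat{algorithm}{htb}{alg}
\floatname{algorithm}{Algorithm}
\DeclareMathOperator{\Search}{Search}

\title{Coalitional Manipulation for Schulze's Rule: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schulze's rule is a widely used Condorcet method. Gaspers, Kalinowski, Narodytska and Walsh proved that a coalition of any size can decide in polynomial time whether it can make a given candidate win. M\"uller and Kosub extended this to weighted votes with any number of candidates. We give a simpler proof of both results, for the co-winner and the unique winner problems. As in those papers, votes are strict total orders. Our algorithm raises a threshold, searches the majority graph from the preferred candidate, and moves the candidates that it keeps to the top of the vote. It computes no path strengths, and it needs no separate stage to construct the vote.
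\end{abstract}

\section{Introduction}

Agents in an election can sometimes gain by misreporting their preferences, and the theorem of Gibbard~\cite{Gibbard} and Satterthwaite~\cite{Satterthwaite} shows that this is essentially unavoidable. Following Bartholdi, Tovey and Trick~\cite{BTT}, one can ask how hard it is to find a profitable misreport. We consider this question for Schulze's rule~\cite{Schulze}, which compares candidates by the strongest paths between them in the weighted majority graph.

Parkes and Xia~\cite{PX} gave a polynomial algorithm for one manipulator who wants a given candidate to be the unique winner. Gaspers, Kalinowski, Narodytska and Walsh~\cite{GKNW} proved that unweighted coalitional manipulation (UCM) is polynomial for any number of manipulators. Their algorithm first lowers bounds $U$ on path strengths by three reduction rules, and then builds a vote from the final bounds. They treat unique winners through Schulze's resolvability theorem. By a separate argument they solve co-winner weighted coalitional manipulation (WCM) for a bounded number of candidates.

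The simplest earlier proof known to us is that of M\"uller and Kosub~\cite{MK}, which covers WCM for any number of candidates. It also has two stages. The first computes $U$ as a fixed point of two rules, one of which solves a strongest path problem with weights capped by the current bounds. The second derives an auxiliary graph from $U$, shows that it has a spanning arborescence, and sorts that arborescence topologically in a way compatible with $U$. For $m$ candidates this takes $O(m^5)$ steps. They also report an $O(m^3)$ bound from M\"uller's bachelor's thesis, which we have not seen.

In this paper, we prove that these problems are polynomial by taking one threshold $t$ at a time, in increasing order. At a fixed threshold only reachability matters, so the function $U$ is replaced by one shrinking set of candidates, and strongest paths by breadth-first search. The second stage disappears. The last search at each threshold already lists the remaining candidates in a suitable order, and moving this list to the top of the vote preserves what was achieved at lower thresholds. The proof consists of one invariant for each direction (Lemmas~\ref{lem:fail} and~\ref{lem:vote}).

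Several ingredients come from earlier work. Our set plays the role of a level set of $U$. The two ways in which it shrinks are single-threshold counterparts of Rules~2 and~3 in~\cite{GKNW}, and of Rules~1 and~2 in~\cite{MK}. Discarding candidates while a threshold rises is a known way to \emph{determine} Schulze winners: see Sornat, Vassilevska Williams and Xu~\cite{SVX}, and the analysis of Schulze's Schwartz set heuristic by Fujishige, Goto and Nakada~\cite{FGN}. Our inner loop resembles the classical algorithm for almost-sure objectives in Markov decision processes (see~\cite{CJS}). The proof relies on none of these results.

\section{Definitions}

\noindent\textbf{Voting systems.}
Let $\mathcal C$ be a set of $m\geqslant 2$ candidates. A \emph{vote} is a strict total order on $\mathcal C$. A \emph{profile} is a list of votes, each with a positive integer weight written in binary.

\medskip\noindent\textbf{Schulze's voting rule.}
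The \emph{weighted majority graph} of a profile $P$ has an arc $(x,y)$ for every ordered pair of distinct candidates. Its weight $w_P(x,y)$ is the total weight of the votes with $x\succ y$ minus the total weight of those with $y\succ x$. An arc $(x,y)$ \emph{enters} a set $X$ if $x\notin X$ and $y\in X$.

The \emph{strength} of a path is the least weight of its arcs. We write $S_P(x,y)$ for the greatest strength of an $x$-$y$-path, and put $S_P(x,x)=\infty$. Joining paths gives
\begin{equation}\label{eq:join}
S_P(x,z)\geqslant\min\{S_P(x,y),S_P(y,z)\}.
\end{equation}
Candidate $x$ \emph{dominates} $y$ if $S_P(x,y)>S_P(y,x)$. The \emph{winners} are the candidates that nobody dominates.

\medskip\noindent\textbf{Strategic behavior.}
An instance of WCM consists of the non-manipulators' profile $P^{NM}$, the weights of the manipulators and a preferred candidate $c$. A \emph{completion} is a profile obtained from $P^{NM}$ by adding a vote for each manipulator. The \emph{co-winner} problem asks whether $c$ is a winner in some completion. The \emph{unique winner} problem asks whether $c$ is the only winner in some completion. UCM is the case in which all weights are~$1$.

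We write $w=w_{P^{NM}}$, and $k$ for the total weight of the manipulators. Every completion $Q$ satisfies
\begin{equation}\label{eq:range}
w(x,y)-k\;\leqslant\; w_Q(x,y)\;\leqslant\; w(x,y)+k .
\end{equation}
The upper bound is attained if all manipulators rank $x$ above $y$, and the lower bound if they all rank $y$ above $x$.

To treat both problems together, fix $\delta\in\{0,1\}$. We say that $c$ \emph{wins by $\delta$} in $Q$ if
\[
S_Q(c,z)\geqslant S_Q(z,c)+\delta\qquad\text{for all }z\neq c .
\]
By definition, winning by $0$ means being a winner. We show in Section~\ref{sec:unique} that winning by $1$ means being the only winner.

\section{Weighted and Unweighted Coalitional Manipulation}

If all manipulators cast the same vote, every arc weight lies in the set of \emph{thresholds}
\[
T=\{\,w(x,y)-k,\ w(x,y)+k\ :\ x,y\in\mathcal C,\ x\neq y\,\}.
\]
Algorithm~\ref{alg:main} has one round for each $t\in T$. The aim of round $t$ is that every candidate who reaches $c$ with strength at least $t$ should be reached from $c$ with strength at least $t+\delta$.

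For a set $Y$ containing $c$, let $\Search_t(Y)$ be the list of candidates found by a breadth-first search from $c$ that stays inside $Y$ and uses only arcs with
\[
w(x,y)+k\geqslant t+\delta .
\]
The list is in order of discovery. Thus it begins with $c$, and every other member has such an arc from an earlier member. We regard lists as sets when their order is irrelevant.

\begin{algorithm}[H]
\caption{Construction of the manipulators' vote}\label{alg:main}
\begin{tabbing}
\qquad\=\qquad\=\kill
$X:=\mathcal C$; \ $\Lambda:=$ an arbitrary vote\\
\textbf{for} $t\in T$ in increasing order \textbf{do}\\
\> $X:=\Search_t(X)$\\
\> \textbf{while} some arc $(x,y)$ entering $X$ has $w(x,y)-k\geqslant t$ \textbf{do}\\
\>\> \textbf{if} $y=c$ \textbf{then} return \textbf{FAIL}\\
\>\> $X:=\Search_t(X\setminus\{y\})$\\
\> $\Lambda:=$ the list $X$, followed by the other candidates in their current order in $\Lambda$\\
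return $\Lambda$
\end{tabbing}
\end{algorithm}

\subsection{Removing candidates}

We first show that the algorithm never discards a candidate that a successful manipulation needs.

\begin{lemma}\label{lem:fail}
If $c$ wins by $\delta$ in some completion $Q$, then Algorithm~\ref{alg:main} does not fail.
\end{lemma}

\begin{proof}
Let $A_t=\{z\in\mathcal C: S_Q(z,c)\geqslant t\}$. This set contains $c$, and by~\eqref{eq:join},
\begin{equation}\label{eq:closed}
\text{no arc with $w_Q(x,y)\geqslant t$ enters $A_t$.}
\end{equation}
We show that $A_t\subseteq X$ throughout round $t$. Initially $X=\mathcal C$, and $A_t$ can only shrink as $t$ grows. So it suffices to check the two operations within a round.

\emph{Searching a set $Y\supseteq A_t$.} Let $z\in A_t\setminus\{c\}$. Since $c$ wins by $\delta$, there is a $c$-$z$-path of strength at least $t+\delta$ in $Q$. It ends in $A_t$, so by~\eqref{eq:closed} it lies entirely in $A_t\subseteq Y$. By~\eqref{eq:range} the search may use all its arcs, and hence finds $z$.

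\emph{Removing $y$.} The arc chosen in the while loop has $x\notin X\supseteq A_t$ and $w_Q(x,y)\geqslant w(x,y)-k\geqslant t$. So $y\notin A_t$ by~\eqref{eq:closed}. In particular $y\neq c$, and the algorithm does not fail.
\end{proof}

\subsection{The manipulators' vote}

\begin{lemma}\label{lem:vote}
If Algorithm~\ref{alg:main} returns $\Lambda$, then $c$ wins by $\delta$ in the completion $Q$ in which all manipulators vote $\Lambda$.
\end{lemma}

\begin{proof}
Let $X_t$ be the set $X$ at the end of round $t$. At that moment:
\begin{enumerate}
\item[(a)] the candidates in $X_t$ are ranked above all others;
\item[(b)] every $y\in X_t\setminus\{c\}$ is ranked below some $x$ with $w(x,y)+k\geqslant t+\delta$.
\end{enumerate}
A later round $s>t$ preserves (a), because $X_s\subseteq X_t$. It also preserves (b): if $y\in X_s$, the last search of round $s$ supplies a suitable $x$, and if $y\notin X_s$, every candidate above $y$ stays above $y$. So the returned vote satisfies (a) and (b) for every $t\in T$.

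Now fix $z\neq c$ and let $t=S_Q(z,c)$. This is the weight of an arc in $Q$, so $t\in T$. By (a) and the exit condition of the while loop, every arc entering $X_t$ has $w_Q(x,y)=w(x,y)-k<t$. A $z$-$c$-path of strength $t$ ends in $X_t$ and uses no such arc, so $z\in X_t$.

Starting at $z$, apply (b) repeatedly. Each step goes up in $\Lambda$ and so stays in $X_t$ by (a). Hence the process ends at $c$. The arcs used form a $c$-$z$-path. Each of them agrees with $\Lambda$, and so has $w_Q(x,y)=w(x,y)+k\geqslant t+\delta$. Therefore $S_Q(c,z)\geqslant S_Q(z,c)+\delta$.
\end{proof}

\begin{theorem}\label{thm:main}
For every WCM instance and each $\delta\in\{0,1\}$, Algorithm~\ref{alg:main} returns a vote if and only if $c$ wins by $\delta$ in some completion. In that case $c$ wins by $\delta$ when all manipulators cast the returned vote. Given $w$ and $k$, the algorithm takes $O(m^4)$ steps, counting each addition or comparison of integers as one step.
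\end{theorem}

\begin{proof}
There are $|T|<2m^2$ rounds. Each pass through the while loop fails or removes a candidate permanently, so there are at most $m$ passes in the whole run. A search, a test of the loop condition and an update of $\Lambda$ each take $O(m^2)$ steps, and sorting $T$ takes $O(m^2\log m)$. Correctness follows from Lemmas~\ref{lem:fail} and~\ref{lem:vote}.
\end{proof}

The numbers $w(x,y)$ and $k$ are signed sums of input weights, so they have polynomial length and are computable in polynomial time. Taking $\delta=0$ gives the following.

\begin{corollary}
For Schulze's rule, co-winner UCM and co-winner WCM are solvable in polynomial time for any number of candidates and manipulators. If the manipulators can succeed, they can do so with identical votes.
\end{corollary}

\begin{example}
Take five candidates $a,b,c,d,e$ with
\[
w(b,c)=w(e,a)=6,\qquad w(c,a)=w(a,b)=w(c,d)=w(d,b)=4,\qquad w(c,e)=2,
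\]
and let the other three pairs be tied. Let $k=1$ and $\delta=0$. Since $b$ dominates $c$, the manipulator must strengthen the path $(c,a,b)$ or the path $(c,d,b)$.

The thresholds are $-7,-5,\ldots,7$. Up to round $3$ every search finds all candidates. If neighbors are scanned alphabetically, round $3$ ends with $c\succ a\succ d\succ e\succ b$. In round $5$ the search misses $e$, so the arc $(e,a)$ forces the removal of $a$. The next search returns $(c,d,b)$, and the vote becomes
\[
c\succ d\succ b\succ a\succ e .
\]
Round $7$ reduces $X$ to $\{c\}$ and leaves the vote unchanged. With this vote, the strengths from $c$ to $a,b,d,e$ are $5,5,5,3$, and the strengths back to $c$ are $3,5,5,3$. So $c$ is a winner.\qed
\end{example}

\section{Unique winner vs co-winner manipulation}\label{sec:unique}

It remains to identify the case $\delta=1$ with the unique winner problem. The following fact is standard~\cite{PX,Schulze}, and we include its proof for completeness.

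\begin{lemma}\label{lem:unique}
In any profile, $c$ is the only winner if and only if $c$ dominates every other candidate.
\end{lemma}

\begin{proof}
We first check that domination is transitive. Let $x$ dominate $y$ and $y$ dominate $z$, and put $s=\min\{S(x,y),S(y,z)\}$. Then $S(x,z)\geqslant s$ by~\eqref{eq:join}. If also $S(z,x)\geqslant s$, then~\eqref{eq:join} gives $S(x,y)>S(y,x)\geqslant s$ and $S(y,z)>S(z,y)\geqslant s$, contrary to the definition of $s$. So $x$ dominates $z$.

Domination is therefore a strict partial order on a finite set, and the winners are its maximal elements. In such an order, an element is the only maximal one exactly when it lies above all others.
\end{proof}

Strengths between distinct candidates are integers, so $c$ dominates every other candidate exactly when it wins by $1$. Theorem~\ref{thm:main} with $\delta=1$ now gives the following.

\begin{corollary}
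For Schulze's rule, unique winner UCM and unique winner WCM are solvable in polynomial time for any number of candidates and manipulators. If the manipulators can succeed, they can do so with identical votes.
\end{corollary}

That identical votes suffice was shown for co-winners in~\cite{GKNW} and for unique winners in~\cite{MK}. The preprint of Menton and Singh~\cite{MS} also states the co-winner case, but asserts that unique winners may require different votes. Both~\cite{MK} and the corollary above show that they do not.

\section{Conclusions}

We have reproved the theorem of Gaspers et al., together with its weighted extension by M\"uller and Kosub. One pass through the thresholds both decides whether a manipulation exists and constructs it. Weighted votes and the sufficiency of identical votes need no additional argument, and the algorithms for co-winners and unique winners differ only in the constant $\delta$ used by the search.

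\end{document}
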